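\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\Px}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rx}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\gap}{\operatorname{gap}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{\textbf{\textsc{The Price of Estimating the Optimal Threshold:\\ Sharp Minimax Regret for L\'evy Jump Diffusions}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

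\begin{abstract}
The optimal threshold studied by Figueroa-L\'opez, Li and Nisen minimizes the expected number of misclassified increments of a jump diffusion, but it depends on unknown parameters. We determine how many additional misclassifications a data-driven rule must make. The drift and volatility are constant and unknown. The L\'evy density is unknown, integrable, $\beta$-H\"older, and bounded below at the origin. The process is observed with step $h\to0$ up to time $T$. Uniformly in $1\le T\le h^{-\beta-7/2}$, the minimax regret over all detection rules is
\[
\frac1{\pi^2}\log\bigg(1+\frac{\log_+^{3/2}(Th^{\beta+1/2})}{\log^{1/2}(1/h)}\bigg)+O(1).
\]
In particular, it is $\pi^{-2}\log\log(1/h)+O(1)$ when $T=h^{-\theta}$ and $\beta+1/2<\theta\le\beta+7/2$. The constant is halved if the process is known to be symmetric. We also find the exact order of the regret for every $T$ between $1$ and any fixed power of $1/h$. The bounds are attained by an explicit detector that uses $\beta$ and the bounds defining the model. For fixed $T$, no rule improves the order of the worst-case regret of the first-order threshold. In the $\log\log$ regime with $\beta\le2$, the second-order threshold has polynomially large worst-case regret even when it is given the true parameters.
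\end{abstract}

\section{Introduction}

Consider the jump diffusion
\begin{equation}\label{eq:model}
X_t=\gamma t+\sigma W_t+\sum_{j=1}^{N_t}\zeta_j ,
\end{equation}
built from a Wiener process $W$, a Poisson process $N$ of rate $\lambda$, and jumps $\zeta_j$ with common density $f$, all independent. We observe $n$ increments over intervals of length $h$ and want to tell which of them contain a jump. The standard method, due to Mancini (see \citealp{Man09}), flags the increments that exceed a threshold in absolute value.

\cite{FLN13} proposed to choose the threshold by minimizing the expected number of misclassified intervals, and found a first-order approximation $B^{*1}$ of the minimizer. \cite{FLLN} allowed time-varying coefficients and obtained a second-order approximation $B^{*2}$. In model \eqref{eq:model}, with $f$ continuous at $0$,
\begin{equation}\label{eq:B12}
B^{*1}=\sigma\sqrt{3h\log(1/h)},\qquad
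B^{*2}=\sigma\sqrt h\,\Big[3\log(1/h)-2\log\big(\sqrt{2\pi}\,\sigma\lambda f(0)\big)\Big]^{1/2}.
\end{equation}
They estimated $\sigma$, $\lambda$ and $f(0)$ by an iterative threshold-kernel scheme, whose simulated loss was close to that of an oracle. Their analysis of the estimator of $f(0)$ assumes constant coefficients and a horizon $T=nh\to\infty$. This raises the question of how close \emph{any} data-driven rule can come to the oracle.

We answer this question for model \eqref{eq:model} when the L\'evy density $\lambda f$ lies in a $\beta$-H\"older ball and is bounded below at the origin. By \emph{regret} we mean the total expected number of misclassifications in excess of the oracle's. The oracle's own loss is of order $T\sqrt{h\log(1/h)}$. For $T=h^{-\theta}$, the minimax regret tends to zero if $0\le\theta\le\beta+1/2$, equals $\pi^{-2}\log\log(1/h)+O(1)$ if $\beta+1/2<\theta\le\beta+7/2$, and grows polynomially if $\theta>\beta+7/2$. The constant $\pi^{-2}$ depends on none of the model parameters. Theorem \ref{thm:main} gives the exact order in all three regimes and across both transitions. For $1\le T\le h^{-\beta-7/2}$, it determines the regret up to a bounded number of misclassifications.

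The increments form a sparse two-groups mixture, so the closest published work is in empirical Bayes testing, where the oracle is that of \cite{SC07}. Under sparsity, \cite{BCFG11} showed when the ratio of a rule's risk to the oracle risk tends to one, and \cite{NR12} obtained logarithmic rates for this ratio in parametric models. \cite{ACR24} found the first-order minimax risk under conditions on the signal strength. In a fixed mixture with a monotone alternative, \cite{SXF24} obtained a regret of order $n^{-2/3}$ per test. For the normal mean under other losses, see \cite{Liang00} and \cite{PW21}. Estimation of the L\'evy density from thresholded increments is studied by \cite{DM21}. None of these papers gives the minimax regret of jump detection.

Our approach is to estimate the density of the jump increments at the threshold itself, rather than $f(0)$. That density is an entire function. For analytic densities, \cite{GL96} obtained sharp constants with sinc-type kernels, and we follow the same general plan. The difficulty here is that the noise level grows exponentially on one side of the threshold, where the Brownian increments take over. We construct a kernel adapted to this growth, and a perturbation of the jump density that shows it to be optimal. Both have the form of the reproducing kernels of \cite{dB68}. The ratio of Gamma functions in the kernel is modeled on the transmission amplitude of the barrier of \cite{Eck30}. We also use the spectral estimators of \cite{BR06}, the van Trees inequality as in \cite{GiL95}, and the device of matching characteristic functions at low frequencies, as in \cite{JR14}.

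Section \ref{sec:regret} states the assumptions and the main theorem, and compares it with the thresholds \eqref{eq:B12}. Section \ref{sec:kernel} contains the two constructions, and Section \ref{sec:detector} describes the detector. Section \ref{sec:concl} lists open questions. The main theorem is proved in the Appendix.

\section{The Minimax Regret of Jump Detection}\label{sec:regret}

\subsection{The Framework and Assumptions}

Fix $\beta>0$, let $k=\lceil\beta\rceil-1$, and set
\[
\|\nu\|_\beta=\sum_{j=0}^k\|\nu^{(j)}\|_\infty+\sup_{x\ne y}\frac{|\nu^{(k)}(x)-\nu^{(k)}(y)|}{|x-y|^{\beta-k}} .
\]
Let $\nu_0(x)=(1+x^2)^{-1}$. Fix $M\ge\|\nu_0\|_\beta+8$ and $\bar\theta\ge1$.

\begin{assumption}\label{as:par}
The drift, the volatility and the L\'evy density $\nu=\lambda f$ satisfy
\[
|\gamma|\le M,\qquad M^{-1}\le\sigma\le M,\qquad \lambda\le M,\qquad \|\nu\|_\beta\le M,\qquad \nu(0)\ge M^{-1}.
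\]
\end{assumption}

\begin{assumption}\label{as:T}
The horizon $T=nh$ satisfies $1\le T\le h^{-\bar\theta}$.
\end{assumption}

Let $\Theta_2$ be the set of triples $(\gamma,\sigma,\nu)$ that satisfy Assumption \ref{as:par}. Let $\Theta_1$ be the subset on which $\gamma=0$ and $\nu$ is even. The subscript counts the unknown thresholds.

Both assumptions are in force throughout, and all statements are for $h\le h_0(\beta,M,\bar\theta)$. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\beta,M,\bar\theta$. We write
\[
\ell=\log(1/h),\qquad \eta=h^{3/2},\qquad m=n\eta/\sqrt\ell=T\sqrt{h/\ell},\qquad \kappa=\min(\beta,1)/3 .
\]
The $N(0,\sigma^2)$ density is $\phi_\sigma$, with $\phi=\phi_1$, and $\mathcal Fg(u)=\int e^{\ii ux}g(x)\,dx$.

We work with the rescaled increments $Y_i=\Delta_iX/\sqrt h$, where $\Delta_iX=X_{ih}-X_{(i-1)h}$. Put
\[
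\mu=\gamma\sqrt h,\qquad \Lambda=\lambda h,\qquad \rho(x)=\eta\,\nu(\sqrt h\,x),\qquad \Pi=\sum_{j\ge1}\rho^{*j}/j! .
\]
The density of $Y_i$ is $p=p_0+p_1$, where
\[
p_0(y)=e^{-\Lambda}\phi_\sigma(y-\mu),\qquad p_1=p_0*\Pi
\]
are the contributions of the events $\{\Delta_iN=0\}$ and $\{\Delta_iN>0\}$.

A \emph{detector} $I=(I_1,\dots,I_n)$ is any measurable map from the sample to $\{0,1\}^n$. Its loss is
\[
\mathcal L(I)=\sum_{i=1}^n\Px\big(I_i\ne\mathbf 1\{\Delta_iN>0\}\big),
\]
which for threshold rules is the loss of \cite{FLLN}. The pair $(Y_i,\Delta_iN)$ is independent of $Y_{-i}=(Y_j)_{j\ne i}$. Conditioning on $Y_{-i}$ shows that the smallest loss is $\mathcal L^*=n\int\min(p_0,p_1)$, and that
\begin{equation}\label{eq:reg}
\Reg(I):=\mathcal L(I)-\mathcal L^*
=\sum_{i=1}^n\int|p_1-p_0|(y)\,\Px\big(I_i(y,Y_{-i})\ne\mathbf 1\{p_1(y)>p_0(y)\}\big)\,dy .
\end{equation}
The quantity of interest is
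\[
\mathcal R_d=\inf_I\ \sup_{(\gamma,\sigma,\nu)\in\Theta_d}\Reg(I),\qquad d=1,2 .
\]
We first describe the oracle.

\begin{lemma}\label{lem:oracle}
The following hold uniformly over $\Theta_2$.
\begin{enumerate}
\item[(a)] We have $p_1\le M\eta$ and $p_1=\phi_\sigma*r$. Both $r$ and $p_1$ differ from their Taylor polynomials of degree $k$ at any point $y$ by at most $C\eta h^{\beta/2}|x|^\beta$ at $y+x$.
\item[(b)] For $|y|\le\ell$,
\[
p_1(y)=p_0*\rho(y)+O(\eta h)=\eta\nu(0)\big(1+O(h^\kappa)\big),\qquad p_1'(y)=O(\eta h^\kappa).
\]
\item[(c)] The set $\{p_1\le p_0\}$ is an interval $[b_-,b_+]$ containing $\mu$, and
\begin{equation}\label{eq:b}
(b_\pm-\mu)^2/\sigma^2=3\ell-2\log\big(\sqrt{2\pi}\,\sigma\nu(0)\big)+O(h^\kappa).
\end{equation}
For $b\in\{b_-,b_+\}$, let $s_b=(b-\mu)/\sigma^2$ and $\eta_b=p_0(b)=p_1(b)$. Then, uniformly for $t$ in any fixed bounded set,
\begin{equation}\label{eq:gap}
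(p_1-p_0)(b+t/s_b)=\eta_b\,(1-e^{-t})\big(1+O(1/\ell)\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $r=e^{-\Lambda}\Pi(\cdot-\mu)$ is the convolution of $\rho$ with a measure of mass $(1-e^{-\Lambda})/\Lambda\le1$. This gives (a). For (b), we have $\|\Pi-\rho\|_\infty\le C\eta h$ and $|\rho(x)-\eta\nu(0)|\le C\eta|\sqrt h\,x|^{\min(\beta,1)}$. Convolve these bounds with $p_0$ and $p_0'$, and use $\int p_0'=0$.

For (c), the ratio
\[
\frac{p_1(y)}{p_0(y)}=\int\exp\Big(\frac{x(y-\mu)}{\sigma^2}-\frac{x^2}{2\sigma^2}\Big)\Pi(x)\,dx
\]
is strictly convex in $y$. By (b), it is below $1$ at $\mu$ and above $1$ at $\pm\ell$. It therefore equals $1$ at exactly two points, and (b) gives \eqref{eq:b}. Finally,
\[
p_0(b+t/s_b)=\eta_b\exp\big(-t-t^2/(2\sigma^2s_b^2)\big),\qquad p_1(b+t/s_b)=\eta_b+O(\eta h^\kappa|t|).
\]
Since $\sigma^2s_b^2=3\ell+O(1)$ and $|1-e^{-t}|\asymp|t|$ on bounded sets, \eqref{eq:gap} follows.
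\end{proof}

In particular, $\mathcal L^*\sim2\sigma\nu(0)T\sqrt{3h\ell}$. On $\Theta_1$ we have $b_-=-b_+$, and $\sqrt h\,b_+$ is exactly the optimal threshold of \cite{FLLN}. On $\Theta_2$ the oracle may use different thresholds for positive and negative increments.

\subsection{The Minimax Regret and Its Approximation}

Define $S=Th^{\beta+1/2}$, $L=\log S$, and
\[
Q=\begin{cases}S^{1/(2\beta+1)}\,\ell^{-1/2},&S\le e,\\[2pt] L^{3/2}\,\ell^{-1/2},&S>e,\end{cases}
\qquad\qquad D=Th^{\beta+7/2}\,\ell^{-\beta-3/2}.
\]
We will often use that $mh^\beta=S\ell^{-1/2}$, $L\le\bar\theta\ell$ and $\sqrt{h/\ell}\le Q\le C\ell$.

\begin{theorem}[\textbf{Minimax Regret}]\label{thm:main}
Let Assumptions \ref{as:par} and \ref{as:T} hold, and let $d\in\{1,2\}$. Then
\begin{equation}\label{eq:order}
\mathcal R_d\asymp\log(1+Q)+D .
\end{equation}
If, in addition, $T\le h^{-\beta-7/2}$, then
\begin{equation}\label{eq:sharp}
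\Big|\mathcal R_d-\frac d{2\pi^2}\log(1+Q)\Big|\le C .
\end{equation}
The detector of Section \ref{sec:detector} attains both upper bounds.
\end{theorem}

Substituting $T=h^{-\theta}$ gives the three regimes.

\begin{corollary}\label{cor:three}
Let $T=h^{-\theta}$ with $\theta\ge0$ fixed. Then, with constants that also depend on $\theta$,
\[
\begin{array}{ll}
\mathcal R_d\asymp T^{1/(2\beta+1)}\sqrt{h/\log(1/h)}&\text{if }\theta\le\beta+\frac12,\\[5pt]
\mathcal R_d=\dfrac d{2\pi^2}\log\log(1/h)+O(1)&\text{if }\beta+\frac12<\theta\le\beta+\frac72,\\[8pt]
\mathcal R_d\asymp Th^{\beta+7/2}\,[\log(1/h)]^{-\beta-3/2}\qquad&\text{if }\theta>\beta+\frac72 .
\end{array}
\]
\end{corollary}

In the first regime the best bandwidth is at least of order $\sqrt h$, and the usual nonparametric rate appears. In the second, the Brownian motion itself provides the smoothing, and each unknown threshold costs $(2\pi^2)^{-1}\log\log(1/h)$ mistakes. In the third, the cost comes from jumps so small that their frequency cannot be learned, although it shifts the oracle's threshold.

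\begin{remark}
The theorem also resolves the first transition. The regret stays bounded as long as $\log(Th^{\beta+1/2})\le C\ell^{1/3}$. If $\log(Th^{\beta+1/2})=\ell^{a}$ with $1/3\le a\le1$, then
\[
\mathcal R_d=\frac{d\,(3a-1)}{4\pi^2}\log\log(1/h)+O(1).
\]
\end{remark}

\begin{remark}
The lower bounds are proved with $\gamma=0$, $\sigma=1$ and positive $C^\infty$ jump densities. They therefore hold when the drift and volatility are known to take these values. They also hold in any larger model, such as one with deterministic time-varying coefficients. The upper bounds are proved only for constant coefficients.
\end{remark}

\subsection{The Regret of the First- and Second-Order Thresholds}

Our examples are perturbations of $\nu_0$. By the choice of $M$,
\begin{equation}\label{eq:adm}
|\nu-\nu_0|\le\nu_0/2\ \text{ and }\ \|\nu-\nu_0\|_\beta\le1\quad\Longrightarrow\quad(0,1,\nu)\in\Theta_2 .
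\end{equation}
To check the second condition, we use that $\|w^\beta g(\cdot/w)\|_\beta\le C\max_{j\le k+1}\|g^{(j)}\|_\infty$ for $0<w\le1$. Fix a smooth even function $\chi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$.

\begin{proposition}\label{prop:B12}
Let $B^{*1}$ and $B^{*2}$ be computed from the true parameters. Then
\[
\sup_{\Theta_1}\Reg(B^{*1})\asymp T\sqrt{h/\ell},\qquad
\sup_{\Theta_1}\Reg(B^{*2})\ge c\,T\sqrt{h/\ell}\;(h\ell)^{\min(\beta,2)} .
\]
\end{proposition}

\begin{proof}
Let $b=b_+$. By \eqref{eq:reg} and \eqref{eq:gap}, the threshold $\sqrt h\,(b+t/s_b)$ has regret $\asymp mt^2$ on $\Theta_1$ when $t$ is bounded. For $B^{*1}$, \eqref{eq:b} gives $t=\log(\sqrt{2\pi}\sigma\nu(0))+o(1)$. This is bounded on $\Theta_1$, and it stays away from zero at $(0,1,\nu_0)$.

For $B^{*2}$, take $\sigma=1$ and $\nu=\nu_0+c_1w^\beta\chi(\cdot/w)$, with $w=\sqrt{h\ell}$ and $c_1$ so small that \eqref{eq:adm} applies. The point $y=B^{*2}/\sqrt h$ satisfies $y^2=3\ell+O(1)$ and $\phi(y)=\eta\nu(0)=\eta(1+c_1w^\beta)$. After rescaling, the bump is supported in $[-\sqrt\ell,\sqrt\ell]$, and $y-\sqrt\ell\to\infty$. Hence
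\[
e^\Lambda p_1(y)=\phi*\rho(y)+O(\eta h)=\eta\big(1-3h\ell+O(h)+o(w^\beta)\big).
\]
Thus $(p_0-p_1)(y)\ge c\eta(h\ell+w^\beta)$, and \eqref{eq:gap} gives $t^2\ge c(h\ell)^{\min(\beta,2)}$.
\end{proof}

For fixed $T\ge1$, the regret of $B^{*1}$ already has the minimax order $\sqrt{h/\ell}$. In the worst case, estimating the second-order term can therefore gain at most a constant factor. For long horizons the picture changes. If $\beta\le2$, the worst-case regret of $B^{*2}$ is at least $cS\ell^{\beta-1/2}$. This is polynomially large throughout the middle regime of Corollary \ref{cor:three}, where the minimax regret is of order $\log\log(1/h)$.

\section{Kernel Estimation at the Threshold}\label{sec:kernel}

In the coordinate $t=s_b(y-b)$, the density of the data near $b$ is close to $\eta_b(1+e^{-t})$. The variance of a kernel $\psi$ is then governed by $\int\psi^2(1+e^{-t})\,dt$. The Fisher information of a perturbation $H$ of $p_1$ is governed by $\int H^2(1+e^{-t})^{-1}dt$. We construct $\psi$ and $H$ so that these two quantities are asymptotically reciprocal as $Q\to\infty$. Both constructions use the following consequence of $\int_\Rx t^{-2}\sin^2(\omega t)\,dt=\pi|\omega|$:
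\begin{equation}\label{eq:sin}
|\alpha(t)-\omega t|\le Ct^2\ \text{ on }[-\tfrac12,\tfrac12]\quad\Longrightarrow\quad\int_{-1/2}^{1/2}\frac{\sin^2\alpha(t)}{t^2}\,dt\le\pi|\omega|+C .
\end{equation}

\subsection{The Kernel}

Let $\mathcal G$ be the set of entire functions $G$ that are real on $\Rx$ and satisfy
\[
|G(x+\ii v)|\le(1+|x|)^\beta e^{M^2v^2/2},\qquad x,v\in\Rx .
\]
Put $A_1=10(\bar\theta+2)$.

\begin{proposition}\label{prop:psi}
Suppose that $S>e$. There is a real function $\psi$, vanishing on $(-\infty,-Q)$, with the following properties.
\begin{enumerate}
\item[(a)] $|\psi(t)|\le C\log(1+Q)\,e^{-t^2/\ell}$ and $\psi(t)^2(1+e^{-t})\le Ct^{-2}$.
\item[(b)] $\int\psi(t)^2(1+e^{-t})\,dt\le\min\big\{C\log(1+Q),\ \pi^{-2}\log(1+Q)+C\big\}$.
\item[(c)] $\big|\int\psi(t)G(t/s)\,dt-G(0)\big|\le Ce^{-A_1L}$ for all $G\in\mathcal G$ and $s\ge\sqrt\ell/M$.
\end{enumerate}
\end{proposition}

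\begin{proof}
We take
\[
\psi(t)=e^{-t^2/\ell}\,\frac{\Im E(t)}{\pi t},
\]
where $E$ is analytic in the upper half-plane, continuous on its closure, and $E(0)=1$. Square roots below take values in the closed first quadrant. The large constant $A_0$ is chosen in Step 3.

\emph{Step 1: the case $Q\ge1$.} Let $u=u(t)=2\sqrt{Q(t+Q)}$ and
\[
\mathcal T(u)=\frac{\Gamma\big(\frac12-\ii\frac{u-2Q}{2\pi}\big)\,\Gamma\big(\frac12-\ii\frac{u+2Q}{2\pi}\big)}{\Gamma\big(\frac12-\ii\frac u{2\pi}\big)^2}.
\]
This function is analytic and has no zeros for $\Im u>-\pi$. It is real on the positive imaginary axis. By Stirling's formula, it tends to $1$ as $|u|\to\infty$ with $\Im u\ge0$. The identity $|\Gamma(\frac12+\ii x)|^2=\pi/\cosh(\pi x)$ gives, for real $u$,
\begin{equation}\label{eq:T}
|\mathcal T(u)|^2=\frac{1+\cosh u}{\cosh u+\cosh2Q}\le\min\Big\{1,\ \frac{(1+e^{-u})^2}{1+e^{2Q-u}}\Big\}.
\end{equation}
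So $|\mathcal T(2Q)|^2\ge\frac12$, and $|\mathcal T|\le1$ in the upper half-plane by the maximum principle. Set
\[
E(t)=\mathcal T(u)\,e^{\ii Au}/|\mathcal T(2Q)| .
\]
Since $u(0)=2Q\ge2$, we can choose $A\in[A_0,A_0+\pi]$ so that $E(0)=1$.

For $t<-Q$, $u$ is imaginary, so $E(t)$ is real and $\psi(t)=0$. For $t\ge-Q$, concavity gives $0\le u\le2Q+t$. Hence, by \eqref{eq:T},
\begin{equation}\label{eq:Emod}
|E(t)|^2(1+e^{-t})\le2(1+e^{-u})^2 .
\end{equation}
The right side is at most $8$. For $|t|\le\frac12$ we have $u\ge Q$, and it is at most $2+6e^{-Q}$.

Let $\alpha(t)$ be the continuous argument of $E(t)$ on $[-\frac12,\frac12]$ with $\alpha(0)=0$. With $\Psi(x)=\Re(\Gamma'/\Gamma)(\frac12-\frac{\ii x}{2\pi})$,
\[
\alpha'(t)=u'(t)\Big[A+\frac{2\Psi(u)-\Psi(u-2Q)-\Psi(u+2Q)}{2\pi}\Big].
\]
Here $\Psi(x)=\log(1+|x|)+O(1)$ and $\Psi'$ is bounded. On $[-\frac12,\frac12]$ we have $u=2Q+O(1)$, $u'=1+O(1/Q)$ and $u''=O(1/Q)$. Therefore $\alpha'(0)=\frac1{2\pi}\log Q+O(1)$ and $\alpha''=O(1)$. Together with \eqref{eq:Emod}, this proves (a). By \eqref{eq:sin},
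\[
\int\psi^2(1+e^{-t})\,dt\le\frac{2+6e^{-Q}}{\pi^2}\Big(\frac12\log Q+C\Big)+C\le\frac{\log Q}{\pi^2}+C ,
\]
which is (b).

\emph{Step 2: the case $Q<1$.} Let $u=2\sqrt{Qt}$ and
\[
E(t)=e^{\ii A_0u}\,\frac{1-2\ii A_0u}{1-\ii A_0u}.
\]
This is real for $t<0$. For $t>0$ its modulus is at most $2$, and its argument is $A_0u-\arctan(2A_0u)+\arctan(A_0u)=O(u^3)$. So $|\Im E(t)|\le C\min\{1,(Qt)^{3/2}\}$. This gives (a) and $\int\psi^2(1+e^{-t})\,dt\le CQ$, hence (b).

\emph{Step 3: proof of (c).} In both cases $|E(t)|\le2e^{-A_0\Im u}$ for $\Im t\ge0$. Let $v=\sqrt{L\ell}$. Apply Cauchy's theorem in the strip $0\le\Im t\le v$, indented above the origin, and take imaginary parts:
\begin{equation}\label{eq:contour}
\int_\Rx\psi(t)G(t/s)\,dt-G(0)=\frac1\pi\Im\int_{\Rx+\ii v}E(t)\,e^{-t^2/\ell}\,G(t/s)\,\frac{dt}t .
\end{equation}
Write $t=v(z+\ii)$ with $z$ real. Then $|dt/t|\le dz$ and
\[
|e^{-t^2/\ell}G(t/s)|\le C\exp\big(L(1+M^4-z^2/2)\big).
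\]
We have $Qv=L^2$ and $Q\le\bar\theta v$. Since $\Im\sqrt\xi\ge\Im\xi/(2\sqrt{|\xi|})$ in the upper half-plane, it follows that $\Im u\ge L(|z|+1+\bar\theta)^{-1/2}$. Choose $A_0$ so that
\[
z^2/4+A_0(|z|+1+\bar\theta)^{-1/2}\ge1+M^4+A_1\qquad\text{for all real }z .
\]
As $L\ge1$, the right side of \eqref{eq:contour} is at most $Ce^{-A_1L}\int e^{-z^2/4}dz$ in absolute value.
\end{proof}

\subsection{The Least Favorable Perturbation}

\begin{proposition}\label{prop:H}
For every $a>0$ there is an entire function $H$, real on $\Rx$, such that $H(0)=1$,
\begin{equation}\label{eq:Hgrowth}
|H(t)|\le\pi\exp\big(5\sqrt{a(1+|t|)}\big),\qquad t\in\mathbb C,
\end{equation}
and, with absolute constants,
\begin{equation}\label{eq:Hnorm}
\Big(\int_\Rx\frac{H(t)^2}{1+e^{-t}}\,dt\Big)^{-1}\ge\max\big\{c\log(1+a),\ \pi^{-2}\log(1+a)-C\big\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Sigma(z)=\sin\sqrt z/\sqrt z=\prod_{j\ge1}(1-z/(\pi j)^2)$. Then $|\Sigma(z)|\le e^{\sqrt{|z|}}$ on $\mathbb C$. Also $|\Sigma(z)|\le\min(1,z^{-1/2})$ for $z>0$, and $0\le\Sigma(z)\le e^{-z/6}$ for real $z\le\pi^2$.

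If $a<1$, take $H(t)=\Sigma(at)^2$. Then \eqref{eq:Hgrowth} holds, and the integral in \eqref{eq:Hnorm} is at most $2/a+3$.

If $a\ge1$, let $J=\lfloor a\rfloor$ and
\[
P(t)=\prod_{j=0}^{J-1}\Big(1+\frac{\ii t}{\pi(2j+1)}\Big),\qquad R(t)=\Sigma\Big(\frac t{2J}\Big)^{3J},\qquad \omega=\sum_{j=0}^{J-1}\frac1{\pi(2j+1)} .
\]
Note that $\omega\ge1/\pi$ and $\omega=\frac1{2\pi}\log J+O(1)$. Define
\[
H(t)=R(t)\,\frac{P(t)-P(-t)}{2\ii\omega t},
\]
so that $H(0)=1$. From $\log(1+x)\le\sqrt x$ we get $|P(t)|\le e^{2\sqrt{J|t|}}$, and $|R(t)|\le e^{3\sqrt{J|t|}}$. This proves \eqref{eq:Hgrowth} for $|t|\ge1$. The maximum principle covers $|t|<1$.

We claim that
\begin{equation}\label{eq:PR}
|P(t)R(t)|^2\le(1+e^{-t})/2,\qquad t\in\Rx .
\end{equation}
The product formula for $\cosh$ gives $|P(t)|^2\le\cosh(t/2)$. Put $z=t/(2J)$. If $z\le\pi^2$, then $R(t)^2\le e^{-t/2}$, and \eqref{eq:PR} follows. If $z>\pi^2$, each ratio $t/(\pi(2j+1))$ exceeds $\pi$. Using $(2J-1)!!\ge(2J/e)^J$, we get
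\[
|P(t)|\le\frac{(1.05\,t/\pi)^J}{(2J-1)!!}\le\Big(\frac{1.05\,e}\pi\,z\Big)^J\le z^J .
\]
Since $|R(t)|\le z^{-3J/2}$, we have $|PR|^2\le z^{-J}<\frac12$. This proves the claim.

For real $t$, $H(t)=R(t)|P(t)|\sin\alpha(t)/(\omega t)$, where
\[
\alpha(t)=\sum_{j<J}\arctan\frac t{\pi(2j+1)}=\omega t+O(|t|^3)
\]
uniformly in $J$. By \eqref{eq:PR} and \eqref{eq:sin}, the integral in \eqref{eq:Hnorm} is at most $(\pi\omega+C)/(2\omega^2)$. Its reciprocal is therefore at least $\max\{c\omega,\ 2\omega/\pi-C\}$.
\end{proof}

\section{Full Description of the Detector}\label{sec:detector}

Fix real functions $w_0,\dots,w_{k+2}\in C_c^\infty((1,2))$ with $\int w_j(x)x^l\,dx=\mathbf 1\{j=l\}$ for $0\le j,l\le k+2$. The $i$th increment is classified in three steps. The estimators $\hat p_0$ and $\hat p_1$ use only $Y_{-i}$.

\medskip\noindent\textbf{Step 1: the Brownian increments.} Let $U=\sqrt\ell/(5M)$, and let $\hat\varphi$ be the empirical characteristic function of $Y_{-i}$. Let $\tilde\varphi$ be its pointwise projection on the half-plane $\{\Re z\ge h^{1/8}\}$. With the principal logarithm, put $z_j=\int w_j(x)\log\tilde\varphi(Ux)\,dx$ and
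\[
\hat\Lambda=-\Re z_0,\qquad \hat\mu=\Im z_1/U,\qquad \hat\sigma^2=-2\Re z_2/U^2 .
\]
Truncate $\hat\sigma^2$ to $[M^{-2},M^2]$, and set $\hat p_0(y)=e^{-\hat\Lambda}\phi_{\hat\sigma}(y-\hat\mu)$.

\medskip\noindent\textbf{Step 2: the jump increments.} For $y>0$, define a kernel $K_y$ as follows. If $S\le e$, let
\[
K_y(y+x)=\varpi^{-1}w_0(x/\varpi),\qquad \varpi=S^{-1/(2\beta+1)} .
\]
If $S>e$, let $s=3\ell/y$ and
\[
K_y(y+x)=s\psi(sx)-\sum_{j=0}^k\epsilon_jw_j(x),\qquad \epsilon_j=\int s\psi(sx)x^j\,dx-\mathbf 1\{j=0\}.
\]
In both cases $\int K_yP=P(y)$ for every polynomial $P$ of degree at most $k$. Put $K_{-y}(x)=K_y(-x)$ and $K_0=0$, and set
\begin{equation}\label{eq:p1hat}
\hat p_1(y)=\frac1{n-1}\sum_{j\ne i}K_y(Y_j)-\int K_y\,\hat p_0 .
\end{equation}
When $d=1$, replace $K_y(Y_j)$ in the sum by $\frac12\big(K_y(Y_j)+K_y(-Y_j)\big)$.

\medskip\noindent\textbf{Step 3: the decision.} Set
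\[
I_i=\begin{cases}
0,&\text{if }\hat p_0(Y_i)>2M\eta,\\
1,&\text{if }\hat p_0(Y_i)<\eta/(2M),\\
\mathbf 1\{\hat p_1(Y_i)>\hat p_0(Y_i)\},&\text{otherwise.}
\end{cases}
\]
The procedure needs no iteration and no estimate of $f(0)$.

\section{Conclusion and Future Work}\label{sec:concl}

We have determined how closely the optimal threshold can be imitated when the coefficients are constant and the L\'evy density is H\"older. On a fixed horizon, no feasible refinement improves the worst-case order of the regret of the first-order threshold. On horizons $h^{-\theta}$ with $\beta+1/2<\theta\le\beta+7/2$, the oracle can be matched up to $\pi^{-2}\log\log(1/h)+O(1)$ mistakes in total, and no rule does better.

Several questions remain. We have not identified the bounded term in \eqref{eq:sharp}, and at realistic sampling frequencies it may exceed the leading term. We have not run simulations, and we make no claim about finite-sample performance. The detector uses $\beta$, $M$ and $\bar\theta$, so adaptation is not addressed. Finally, matching upper bounds under time-varying volatility would need a further argument, since calm periods reveal jumps of sizes that are hidden at other times.

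\appendix
\section{Proof of the Main Results}

\subsection{The Upper Bounds}

Let $e_0=h^{1/4}T^{-1/2}+h^{(3+\beta)/2}\ell^{-(\beta+1)/2}$.

\begin{lemma}\label{lem:pilot}
There is an event $\Omega_i$, determined by $Y_{-i}$, such that $\Px(\Omega_i^c)\le Ch/n$ and, on $\Omega_i$,
\[
|\hat p_0(x)-p_0(x)|\le Ce_0\,\big(p_0(x)+\eta\big)\qquad\text{for all }x\in\Rx .
\]
\end{lemma}

\begin{proof}
The characteristic function of $Y_j$ is $\varphi(u)=\exp(-\Lambda+\ii\mu u-\sigma^2u^2/2+\mathcal F\rho(u))$. On $[U,2U]$, the exponent has imaginary part $o(1)$ and real part at least $-2\ell/25-2\Lambda$. So $\Re\varphi\ge h^{1/8}$ there, and $|\log\tilde\varphi-\log\varphi|\le h^{-1/8}|\hat\varphi-\varphi|$. It follows that
\begin{align*}
\mathcal E&:=|\hat\Lambda-\Lambda|+U|\hat\mu-\mu|+U^2|\hat\sigma^2-\sigma^2|\\
&\le2\sum_{j=0}^2\Big|\int\mathcal Fw_j(Ux)\rho(x)\,dx\Big|+Ch^{-1/8}\int_1^2|\hat\varphi-\varphi|(Ux)\,dx .
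\end{align*}
Each $\mathcal Fw_j$ is a Schwartz function whose moments all vanish. Subtracting the Taylor polynomial of $\rho$ at $0$ bounds the first term by $C\eta h^{\beta/2}U^{-\beta-1}$.

By the inequalities of Hoeffding and Jensen, the last integral has $q$th moment at most $C_qn^{-q/2}$ for every $q\ge1$. Let $\Omega_i$ be the event that this integral is at most $h^{-1/8}n^{-1/2}$. Markov's inequality with $q=8(\bar\theta+2)$ gives $\Px(\Omega_i^c)\le Ch^{\bar\theta+2}\le Ch/n$. On $\Omega_i$ we have $\mathcal E\le Ce_0=o(1)$.

For $|x|\le3M\sqrt\ell$ we then have $|\log(\hat p_0(x)/p_0(x))|\le C\mathcal E$. For larger $|x|$, the mean value theorem in the parameters gives
\[
|\hat p_0(x)-p_0(x)|\le C\mathcal E(1+x^2)e^{-(|x|-1)^2/(2M^2)}\le C\mathcal E\eta .\qedhere
\]
\end{proof}

On $\Omega_i$, the first two branches of Step 3 agree with the oracle. In the first branch, $p_0(y)>M\eta\ge p_1(y)$. In the second, $p_0(y)<\min(\eta_{b_-},\eta_{b_+})$, so $y\notin[b_-,b_+]$. In the third branch $p_0(y)\asymp\eta$, so that
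\begin{equation}\label{eq:zone}
y=b+t/s_b,\qquad b\in\{b_-,b_+\},\qquad |t|\le A_2 ,
\end{equation}
for a constant $A_2$. The next lemma describes $\hat p_1$ at these points. With sufficiently large constants $C$, put
\[
V_+=\min\big\{C\log(1+Q),\ \pi^{-2}\log(1+Q)+C\big\},\qquad
e_*=C\Big(\frac{\min(Q,\ell^{-1/2})+D}m\Big)^{1/2}.
\]
Since $m/T=\sqrt{h/\ell}$ and $D=mh^{3+\beta}\ell^{-\beta-1}$, we have $T^{-1/2}+e_0=O(e_*)$.

\begin{lemma}\label{lem:K}
Let $y$ be as in \eqref{eq:zone}. Then:
\begin{enumerate}
\item[(a)] $\|K_y\|_\infty\le C\sqrt\ell\,V_+$ and $\int K_y^2\,p\le|s_b|\,\eta_b\,(1+C|t|)\,V_+$.
\item[(b)] On $\Theta_1$, $\big|\int K_yK_{-y}\,p\big|\le C|s_b|\,\eta_b$.
\item[(c)] On $\Omega_i$,
\[
\Big|\int K_yp_1-p_1(y)\Big|+\Big|\int K_y(\hat p_0-p_0)\Big|+|\hat p_0(y)-p_0(y)|\le\eta_be_* .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By reflection we may take $y>0$. The last term in (c) is $O(\eta e_0)$ by Lemma \ref{lem:pilot}.

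Suppose first that $S\le e$. Then $K_y$ is supported to the right of $y$, where $p\le C\eta$. Also $1/\varpi=\sqrt\ell\,Q$. This gives (a), and the integral in (b) is zero. By Lemma \ref{lem:oracle}(a), the first term in (c) is at most $C\eta h^{\beta/2}\varpi^\beta=C\eta\sqrt{Q/m}$, and here $Q\le e\ell^{-1/2}$. The second term is $O(\eta e_0)$ by Lemma \ref{lem:pilot}.

Now let $S>e$. By \eqref{eq:b}, both $s$ and $(y-\mu)/\sigma^2$ equal $s_b(1+O(1/\ell))$, and $s\ge\sqrt\ell/M$. Monomials of degree at most $k$ belong to $C\mathcal G$, so $|\epsilon_j|\le Ce^{-A_1L}$ by Proposition \ref{prop:psi}(c). Consequently,
\begin{equation}\label{eq:repro}
\Big|\int K_y(y+x)G(x)\,dx-G(0)\Big|\le Ce^{-A_1L},\qquad G\in\mathcal G .
\end{equation}

\emph{Proof of (a).} The bound on $\|K_y\|_\infty$ follows from Proposition \ref{prop:psi}(a) and $Q\ge\ell^{-1/2}$. For every real $x$,
\begin{equation}\label{eq:p0left}
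p_0(y+x/s)\le p_0(y)\,e^{-x+C|x|/\ell-cx^2/\ell}\le\eta_b(1+C|t|)(1+C/\ell)\,e^{-x}.
\end{equation}
Also $p_1(y+x/s)\le\eta_b(1+C/\ell)$ for $|x|\le\ell$, and $p_1\le C\eta_b$ everywhere. Let $V_0=\int\psi(x)^2(1+e^{-x})\,dx$. The range $|x|>\ell$ contributes $O(1/\ell)$ to $V_0$. Therefore
\[
\int s^2\psi(sx)^2p(y+x)\,dx\le s_b\eta_b(1+C|t|)\big[(1+C/\ell)V_0+C/\ell\big].
\]
The correction $\sum\epsilon_jw_j$ has squared norm $O(\eta)$ in $L^2(p(y+\cdot))$. By Minkowski's inequality, including it adds at most $C(\ell^{-1/4}V_0^{1/2}+\ell^{-1/2})$ to the bracket. Proposition \ref{prop:psi}(b) and $\ell^{-1/2}\le Q\le C\ell$ now give (a).

\emph{Proof of (b).} On the negative half-line, the argument of $\psi$ in $K_y$ is at most $-3\ell$. So $\int_{-\infty}^0K_y^2p\le Cs\eta/\ell$. Since $p$ is even, $\int K_yK_{-y}p=2\int_{-\infty}^0K_yK_{-y}p$. By Cauchy--Schwarz this is $O(s\eta\sqrt{V_+/\ell})$.

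\emph{Proof of (c).} We have $|\phi_\sigma(x+\ii v)|=\phi_\sigma(x)e^{v^2/(2\sigma^2)}$. By Lemma \ref{lem:oracle}(a), $p_1(y+\cdot)$ is therefore a polynomial of degree at most $k$ plus a member of $C\eta h^{\beta/2}\mathcal G$. By \eqref{eq:repro}, the first term is at most $C\eta h^{\beta/2}e^{-L/2}=C\eta(\ell^{-1/2}/m)^{1/2}$.

For the second term there are two cases. If $L>\ell/10$, apply \eqref{eq:repro} to $p_0(y+\cdot)$ and $\hat p_0(y+\cdot)$, which lie in $C\mathcal G$. The term is then at most $C\eta e_0+Ch^{\bar\theta+2}\le C\eta(e_0+T^{-1/2})$.

If $L\le\ell/10$, then $e^Q\le h^{-1/10}$ and $T\le h^{-\beta-1}$. The latter implies $e_0\le2h^{1/4}T^{-1/2}$. By \eqref{eq:p0left}, $p_0\le C\eta e^Q$ on the support of $K_y$, and $\|K_y\|_1\le C\ell$. Lemma \ref{lem:pilot} bounds the term by $C\ell h^{-1/10}\eta e_0\le C\eta T^{-1/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bounds in Theorem \ref{thm:main}}]
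For $y$ as in \eqref{eq:zone}, let $Z_t$ be the average in \eqref{eq:p1hat}, centered and divided by $\eta_b$. Put
\[
m_b=n\eta_b/|s_b|\asymp m,\qquad \gap(t)=|p_1-p_0|(y)/\eta_b\asymp|t| .
\]
By Lemma \ref{lem:K}(c), on $\Omega_i$,
\[
\big|(\hat p_1-\hat p_0)(y)-(p_1-p_0)(y)-\eta_bZ_t\big|\le\eta_be_* .
\]
The sign of $(p_1-p_0)(y)$ is that of $t$. Hence \eqref{eq:reg} gives
\begin{equation}\label{eq:upper}
\Reg(I)\le Ch+\sum_{b\in\{b_-,b_+\}}m_b\int_{-A_2}^{A_2}\gap(t)\,\Px\big(-\operatorname{sgn}(t)Z_t\ge\gap(t)-e_*\big)\,dt .
\end{equation}

By Lemma \ref{lem:K}(a), $Z_t$ is a sum of centered i.i.d.\ terms bounded by $CV_+/m$, and its variance is at most $CV_+/m$. Moreover $V_+/m\le C$. Indeed, $Q/m=T^{-2\beta/(2\beta+1)}$ if $S\le e$, and $m\ge h^{-\beta}\ell^{-1/2}$ otherwise. So $\Ex Z_t^4\le C(V_+/m)^2$. With $\varepsilon^2=V_+/m+e_*^2$, the probability in \eqref{eq:upper} is at most
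\begin{equation}\label{eq:fourth}
C\min\{1,\ \varepsilon^4/t^4\}.
\end{equation}
Integrating gives $\Reg(I)\le Ch+Cm\varepsilon^2\le C(\log(1+Q)+D)$. This is the upper bound in \eqref{eq:order}.

Now let $T\le h^{-\beta-7/2}$, so that $D\le\ell^{-3/2}$. If $Q<1$, the upper bound in \eqref{eq:sharp} follows from the bound just proved. So assume $Q\ge1$. Then
\begin{equation}\label{eq:sizes}
me_*^2\le C\ell^{-1/2},\qquad m\ge h^{-\beta}\ell^{-1/2},\qquad c\le V_+\le C\log\ell .
\end{equation}
By \eqref{eq:fourth}, the range $|t|>1/\ell$ contributes at most $CV_+^2\ell^2/m=o(1)$ to \eqref{eq:upper}. For $|t|\le1/\ell$, \eqref{eq:gap} gives $\gap(t)=|t|(1+O(1/\ell))$, and Lemma \ref{lem:K}(a),(b) give
\[
\operatorname{Var}Z_t\le v:=\big(\tfrac d2V_++C\big)/m_b .
\]

We use the nonuniform Berry--Esseen bound of \cite{Nag65}. It states that a sum $Z=\sum\xi_j$ of centered i.i.d.\ variables with $\operatorname{Var}Z=v'>0$ satisfies
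\[
\big|\Px(Z\ge x)-\bar\Phi(x/\sqrt{v'})\big|\le C\,\frac{\sum\Ex|\xi_j|^3}{(\sqrt{v'}+|x|)^3},
\]
where $\bar\Phi$ is the standard normal tail and $C$ is absolute. In our case $v'\le v$ and $\sum\Ex|\xi_j|^3\le Cvv'$. Let $\Upsilon(x)$ be the supremum of $\Px(\pm Z_t\ge x)$ over both signs and $|t|\le1/\ell$. For $x>0$, this bound and Chebyshev's inequality give
\[
\Upsilon(x)\le\bar\Phi(x/\sqrt v)+Cv\min\{x^{-1},vx^{-3}\},\qquad \Upsilon(x)\le\min\{1,v/x^2\}.
\]
Thus $\int_0^\infty x\Upsilon(x)\,dx\le v/4+Cv^{3/2}$ and $\int_0^\infty\Upsilon(x)\,dx\le2\sqrt v$. For each $b$, the range $|t|\le1/\ell$ therefore contributes at most
\begin{align*}
2m_b\Big(1+\frac C\ell\Big)\int_0^\infty x\,\Upsilon(x-e_*)\,dx
&\le2m_b\Big(1+\frac C\ell\Big)\Big(\frac v4+Cv^{3/2}+2e_*\sqrt v+e_*^2\Big)\\
&\le\frac d4V_++C,
\end{align*}
where the last step uses \eqref{eq:sizes}. Adding the contributions of $b_-$ and $b_+$ proves the upper bound in \eqref{eq:sharp}.
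\end{proof}

\subsection{The Lower Bounds}

From now on $\gamma=0$ and $\sigma=1$. Let $B$ be the value of $b_+$ under $\nu_0$. By Lemma \ref{lem:oracle}, $B^2=3\ell+O(1)$ and $\phi(B)=\eta(1+O(h^\kappa))$. The first lemma turns any detector, whether or not it is a threshold rule, into estimators of $b_+$.

\begin{lemma}\label{lem:reduce}
Let $\mathcal U\subset(0,\infty)$ be a bounded interval. For a detector $I$, put
\[
\hat b_i=\inf\mathcal U+\operatorname{Leb}\{y\in\mathcal U:I_i(y,Y_{-i})=0\}.
\]
Suppose that $b_+\in\mathcal U$ and $|p_1-p_0|(y)\ge a|y-b_+|$ on $\mathcal U$. Then $\mathcal U$ contributes at least $\frac a2\sum_i\Ex(\hat b_i-b_+)^2$ to \eqref{eq:reg}.
\end{lemma}

\begin{proof}
Fix $Y_{-i}$. Let $l_1$ and $l_2$ be the measures of the subsets of $\mathcal U$, to the right and to the left of $b_+$, on which $I_i$ disagrees with the oracle. Then $\hat b_i-b_+=l_1-l_2$. The integral of $|y-b_+|$ over these sets is at least $(l_1^2+l_2^2)/2\ge(l_1-l_2)^2/2$.
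\end{proof}

\begin{lemma}\label{lem:two}
Let $(0,1,\nu_1)\in\Theta_1$. Suppose that the laws of the sample under $\nu_0$ and $\nu_1$ are within total variation distance $1/2$, and that $|p_1-p_0|(B)\ge\eta\varepsilon$ under $\nu_1$. Then $\mathcal R_2\ge\mathcal R_1\ge cm\varepsilon^2$.
\end{lemma}

\begin{proof}
Let $B'$ be the value of $b_+$ under $\nu_1$. For a large constant $A$, the interval $\mathcal U=\{y>0:|y^2-3\ell|\le A\}$ contains $B$ and $B'$. By \eqref{eq:gap}, $|p_1-p_0|(y)\asymp\eta\sqrt\ell\,|y-b_+|$ on $\mathcal U$ under both laws. In particular $|B-B'|\ge c\varepsilon/\sqrt\ell$.

Always $(\hat b_i-B)^2+(\hat b_i-B')^2\ge(B-B')^2/2$. Integrating this against the minimum of the two laws gives
\[
\Ex_{\nu_0}(\hat b_i-B)^2+\Ex_{\nu_1}(\hat b_i-B')^2\ge(B-B')^2/4 .
\]
By Lemma \ref{lem:reduce}, one of the two regrets is at least $cn\eta\sqrt\ell\,\varepsilon^2/\ell=cm\varepsilon^2$.
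\end{proof}

\begin{proof}[\textbf{Proof of the lower bounds in Theorem \ref{thm:main}}]
\emph{Step 1: $\mathcal R_d\ge cQ$ when $S\le e$.} Let $w=T^{-1/(2\beta+1)}$, so that $\sqrt h/e\le w\le1$. Put
\[
\nu_1(x)=\nu_0(x)+c_1w^\beta\Big[\chi\Big(\frac{x-\sqrt hB}w\Big)+\chi\Big(\frac{x+\sqrt hB}w\Big)\Big].
\]
The Kullback--Leibler divergence between the two Poisson jump measures on $[0,T]$ is at most $T\int(\nu_1-\nu_0)^2/\nu_0\le Cc_1^2$. For small $c_1$, \eqref{eq:adm} applies and the total variation distance is at most $1/2$ by Pinsker's inequality.

Let $\rho_j$ and $\Pi_j$ correspond to $\nu_j$. Then $\phi*\Pi_0(B)=\phi(B)$ and $\Pi_1-\Pi_0\ge\rho_1-\rho_0$. So, under $\nu_1$,
\[
(p_1-p_0)(B)\ge e^{-\Lambda}\phi*(\rho_1-\rho_0)(B)\ge c\eta w^\beta .
\]
Lemma \ref{lem:two} gives $\mathcal R_d\ge cmw^{2\beta}=cQ$.

\medskip
\emph{Step 2: $\mathcal R_d\ge cD$.} Let $\xi$ be a real even Schwartz function with $\mathcal F\xi=1$ on $[-1,1]$. Put
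\[
U_1^2=4(\bar\theta+\beta+5)\ell,\qquad w=\sqrt h/U_1,\qquad \nu_1=\nu_0+c_1w^\beta\xi(\cdot/w),
\]
with $c_1$ so small that \eqref{eq:adm} applies. Then $\rho_1=\rho_0+\varepsilon\xi_1$, where $\xi_1(x)=U_1\xi(U_1x)$ has integral $1$ and $\varepsilon=c_1h^{(3+\beta)/2}U_1^{-\beta-1}$.

Use superscripts for the two laws, and let $\delta_0$ be the unit mass at $0$. Comparing characteristic functions gives
\[
p^{(1)}-p^{(0)}=p^{(0)}*\sum_{j\ge1}\frac{\varepsilon^j}{j!}(\xi_1-\delta_0)^{*j}.
\]
The right side is the convolution of $\phi*\xi_1-\phi$ with a signed measure of total variation at most $1$. The Fourier transform of $\phi*\xi_1-\phi$ is $e^{-u^2/2}(\mathcal F\xi(u/U_1)-1)$, which vanishes on $[-U_1,U_1]$. This transform and its second derivative have $L^1$ norms $O(e^{-U_1^2/4})$. So $|\phi*\xi_1-\phi|(x)\le Ce^{-U_1^2/4}/(1+x^2)$, and
\[
\|p^{(1)}-p^{(0)}\|_1+\|p^{(1)}-p^{(0)}\|_\infty\le Ch^{\bar\theta+\beta+5}.
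\]
Since $n\le h^{-\bar\theta-1}$, the two samples are at total variation distance $o(1)$.

On the other hand, $p_0^{(1)}=e^{-\varepsilon}p_0^{(0)}$ and $p^{(0)}(B)=2p_0^{(0)}(B)$. Hence
\[
(p_1^{(1)}-p_0^{(1)})(B)=2(1-e^{-\varepsilon})\,p_0^{(0)}(B)+O(h^{\bar\theta+\beta+5})\ge c\eta\varepsilon .
\]
Lemma \ref{lem:two} gives $\mathcal R_d\ge cm\varepsilon^2\ge cD$.

\medskip
\emph{Step 3: a submodel for $S>e$.} Let $H$ be given by Proposition \ref{prop:H} with $a=c_2Q$, where $c_2$ is a small constant. Then $\int H^2(1+e^{-t})^{-1}dt\le1/V_-$, where
\[
V_-=\max\big\{c\log(1+Q),\ \pi^{-2}\log(1+Q)-C\big\}.
\]
Put
\[
F(y)=e^{-(y-B)^2/4}\,H\big(B(y-B)\big),\qquad A_h=e^{L/(20\bar\theta)}\le\min\{h^{-1/20},e^{L/20}\}.
\]
Young's inequality gives $5\sqrt{a(1+B|z|)}\le|z|^2/16+C(aB)^{2/3}+C$. Also $aB\le2c_2L^{3/2}$. So, if $c_2$ is small enough, \eqref{eq:Hgrowth} yields
\begin{equation}\label{eq:F}
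|F(x+\ii v)|\le CA_h\exp\Big(-\frac{3(x-B)^2}{16}+\frac{5v^2}{16}\Big).
\end{equation}

Let $Z,Z'$ be independent standard normal variables, and define $g(x)=\Ex F(x+\ii Z)$. By \eqref{eq:F}, $g$ is entire, and it is real on $\Rx$. The law of $Z'+\ii Z$ is invariant under rotations, so the mean value property gives
\[
\phi*g(y)=\Ex F(y+Z'+\ii Z)=F(y).
\]
By \eqref{eq:F} and Cauchy's estimates,
\begin{equation}\label{eq:g}
|F(x)|+\max_{j\le k+1}|g^{(j)}(x)|\le CA_he^{-(x-B)^2/8},\qquad x\in\Rx .
\end{equation}

Let $\tau=c_3h^{\beta/2}/A_h$. For $\vartheta_+,\vartheta_-\in[-\tau,\tau]$, consider
\[
\nu(x)=\nu_0(x)+\vartheta_+g(x/\sqrt h)+\vartheta_-g(-x/\sqrt h).
\]
By \eqref{eq:g}, $\|\nu-\nu_0\|_\beta\le Cc_3$ and $|\nu-\nu_0|\le Cc_3h^{\beta/2}\nu_0$. So \eqref{eq:adm} applies for small $c_3$.

Give $\vartheta=\vartheta_+$ the prior density $\tau^{-1}\cos^2(\pi\vartheta/(2\tau))$ on $[-\tau,\tau]$. If $d=1$, set $\vartheta_-=\vartheta$, so that $\nu$ is even. If $d=2$, let $\vartheta_-$ be an independent copy of $\vartheta$, and condition on it. A dot denotes the derivative in $\vartheta$. Thus $\phi*\dot\rho=\eta F_d$, where $F_2=F$ and $F_1(y)=F(y)+F(-y)$.

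\medskip
\emph{Step 4: the oracle's threshold in the submodel.} Write $b=b(\vartheta)$ for $b_+$. Since $\nu(0)=1+O(h^{\beta/2})$, \eqref{eq:b} gives $b=B+O(h^\kappa)$. By \eqref{eq:gap},
\begin{equation}\label{eq:slope}
|p_1-p_0|(y)\ge(1-C/\ell)\,\eta B\,|y-b|\qquad\text{on }\mathcal U=[B-\ell^{-2},B+\ell^{-2}].
\end{equation}
On the unit disc, $|H|\le e^{C\sqrt\ell}$ by \eqref{eq:Hgrowth}. Cauchy's estimate then gives $F(b)=1+O(1/\ell)$. Also $F(-b)=O(h)$ by \eqref{eq:g}.

The point $b$ is a zero of $\phi*\Pi-\phi$. At $b$, the derivative of this function in $y$ is $\eta B(1+O(h^\kappa))$, by Lemma \ref{lem:oracle}(b). Its derivative in $\vartheta$ is $\eta(F_d+F_d*\Pi)(b)$, and $\|F_d*\Pi\|_\infty\le CA_hh$. By the implicit function theorem,
\begin{equation}\label{eq:bdot}
\dot b=-B^{-1}\big(1+O(1/\ell)\big).
\end{equation}

\medskip
\emph{Step 5: the Fisher information.} Write $p=e^{-\Lambda}q$, where $q=\sum_{j\ge0}q_j$ and $q_j=\phi*\rho^{*j}/j!$. The information $\mathcal I(\vartheta)$ in one increment is the variance of $\dot q/q$. By Cauchy--Schwarz,
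\[
\mathcal I(\vartheta)\le\int\frac{\dot q^2}q\le\int\frac{\eta^2F_d^2}{\phi+\phi*\rho}+\sum_{j\ge2}\int\frac{\dot q_j^2}{q_j}.
\]
We have $\dot q_j=\phi*\dot\rho*\rho^{*(j-1)}/(j-1)!$. Applying Cauchy--Schwarz inside this convolution gives
\[
\sum_{j\ge2}\int\frac{\dot q_j^2}{q_j}\le\sum_{j\ge2}\frac{j\,\Lambda^{j-1}}{(j-1)!}\int\frac{\dot\rho^2}\rho\le Ch\,\eta A_h^2\le C\eta h^{1/2}.
\]

For $|y|\le\ell$, put $t=B(y-B)$. Then $\phi(y)=\phi(B)e^{-t-t^2/(2B^2)}$ and $F(y)^2=e^{-t^2/(2B^2)}H(t)^2$. Also $\phi*\rho(y)=\eta(1+O(h^\kappa))$. Hence
\[
\int_{|y|\le\ell}\frac{\eta^2F^2}{\phi+\phi*\rho}\,dy\le(1+Ch^\kappa)\frac\eta B\int\frac{H(t)^2\,dt}{e^{t^2/(2B^2)}+e^{-t}}\le(1+Ch^\kappa)\frac\eta{BV_-}.
\]
Everywhere, $\phi*\rho(y)\ge c\eta/(1+y^2)$. By \eqref{eq:g}, the range $|y|>\ell$ therefore contributes $O(\eta h)$. When $d=1$, the cross term $F(y)F(-y)$ contributes $O(\eta A_h^2e^{-B^2/4})=O(\eta h^{1/2})$. Altogether,
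\begin{equation}\label{eq:info}
\mathcal I(\vartheta)\le(1+Ch^\kappa)\,\frac2d\,\frac\eta{BV_-}+C\eta h^{1/2}.
\end{equation}

\medskip
\emph{Step 6: conclusion.} The densities are positive and smooth in $\vartheta$. The prior vanishes at $\pm\tau$ and has Fisher information $\pi^2/\tau^2$. The van Trees inequality \citep{GiL95} then states that every estimator $\hat b$ based on at most $n$ increments satisfies
\[
\Ex\big(\hat b-b(\vartheta)\big)^2\ge\frac{(\Ex\dot b(\vartheta))^2}{n\,\Ex\mathcal I(\vartheta)+\pi^2/\tau^2},
\]
where the expectations include the prior. Combine this with Lemma \ref{lem:reduce} and \eqref{eq:slope}--\eqref{eq:info}. By symmetry, the same lower bound holds for the contribution of $-\mathcal U$. The maximal regret is at least its prior average, and $n\eta/B\asymp m$. Therefore
\[
\mathcal R_d\ge\Big(1-\frac C\ell\Big)\frac d2\,\frac{V_-}{1+V_-\varepsilon_h},\qquad
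\varepsilon_h=C\Big(\sqrt{h\ell}+\frac1{m\tau^2}\Big).
\]
Now $m\tau^2=c_3^2e^L\ell^{-1/2}A_h^{-2}\ge ce^{L/2}\ell^{-1/2}$ and $V_-\le CQ=CL^{3/2}\ell^{-1/2}$. Hence
\[
V_-\varepsilon_h\le CL^{3/2}\big(h^{1/2}+e^{-L/2}\big).
\]
This is bounded, so $\mathcal R_d\ge c\log(1+Q)$ whenever $S>e$. With Steps 1 and 2, this proves the lower bound in \eqref{eq:order}.

If $Q\ge1$, then $L\ge\ell^{1/3}$, and so $V_-\varepsilon_h=O(1/\ell)$. Since $V_-\le C\log\ell$,
\[
\mathcal R_d\ge\frac d2V_--C\ge\frac d{2\pi^2}\log(1+Q)-C .
\]
If $Q<1$, the lower bound in \eqref{eq:sharp} holds because $\mathcal R_d\ge0$.
\end{proof}

\end{document}
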